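# How many campaigns can a fluid simulation handle? Tight bounds for burnout systems with perturbed budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a system with burnout variables, $K$ campaigns spend on $N$ events, and each stops for good when its budget runs out. Heymann's analysis of parallel simulation for these systems needs a smoothness assumption and loses a factor exponential in $K$. We ask whether the assumption and the loss are necessary, when events arrive in random order and each payment is below $1/N$.

Suppose that each budget has nominal value at least $N^{-1/4}$ and relative uncertainty $\sigma\in[N^{-1/8},1/2]$. We show that the number of campaigns that can be handled is $\Theta(\log N/\log\log(8/\sigma))$. Below this threshold, fluid simulation has vanishing error for every spending rule and most budgets. Above it, there is a rule under which, for every admissible budget vector, one campaign's spend varies by a constant with the arrival order. For a small constant $\sigma$, second-price auctions with at most three bidders each do this with $O(\log N)$ campaigns.

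## 1 Introduction

A platform can evaluate a new auction rule by replaying a log of past auctions. Budgets make the replay sequential: a campaign exits once it has spent its budget, and its exit changes what the others win and pay. Heymann [7] calls such one-way switches *burnout variables*. He assumes a random arrival order and predicts the exits from average spending speeds, which can be computed in parallel.

**The known guarantee.** Theorem 5.2 of [7] bounds the error by $(1+\gamma)^K$ times a sampling error, provided the latter is small enough. The smoothness parameter $\gamma$ measures how strongly an exit affects the other campaigns. Can anything be said without smoothness? Is the exponential factor real?

**Perturbed budgets.** Some restriction is needed. Let two campaigns with equal budgets spend at equal speeds on disjoint halves of the log, and let each stop spending if the other exits. Let a third campaign spend only after the first has exited. Its spend is then decided by a fair coin. This example is fragile, because a small change in one budget breaks the tie. We therefore let each budget vary by a relative amount $\sigma$, and write $\ell=\log(8/\sigma)$.

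**Contributions.** All results assume random order and payments below $1/N$.

1. Smoothness can be dropped for most budgets. For every rule, the factor $(1+\gamma)^K$ is replaced by $(O(\ell))^K$, times a factor that does not depend on $K$ (Theorem 4.2).
2. The exponent $K\log\ell$ is optimal up to a constant factor. For $N^{-1/8}\le\sigma\le1/2$, there is a system with $O(\log N/\log \ell)$ campaigns that has constant error for *every* budget vector in the range (Theorem 5.1). This applies to all estimates that ignore the arrival order, and to the parallel simulation of [7].
3. For a small constant $\sigma$, second-price auctions with $O(\log N)$ campaigns already have this property (Theorem 5.2). They satisfy the assumptions of [7] with $\gamma=1$.

The results are asymptotic. The constants are large and have not been optimized.

## 2 Related work

**Simulation with budgets.** The closest work is [7], whose model we use. Farias et al. [6] parallelize the exact replay of a given sequence in capacity-constrained systems. We ask instead whether the outcome is determined by the set of events at all. Che and Kojima [5] prove a large-market limit for random priority, where a stockout only redirects demand. We know of no earlier error bound valid for all burnout rules, and of no earlier lower bound in this model.

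**Complex dynamics in auctions.** Paes Leme et al. [10] and Anagnostides et al. [1] find oscillations and chaos when autobidders keep adjusting their multipliers. In our examples bids never change, and each campaign switches state at most once.

**Piecewise constant flows.** Such flows can be chaotic [4] and can simulate computation [2]. A class of non-expansive ones has bounded sensitivity to perturbations [11]. Our question is how much instability $K$ irreversible switches can produce.

**Methods.** Perturbing the input is the idea of smoothed analysis [12]. The one-dimensional estimate in Lemma B.2 is a form of the exponential integrability of Marcinkiewicz integrals [13]. The interval count in Appendix C follows the argument of Lasota and Yorke [9] for expanding maps.

## 3 Model of burnout systems with perturbed budgets

There are $K$ campaigns with budgets $b^c>0$, and a log $\mathcal E$ of $N$ events. If $A$ is the set of active campaigns, event $e$ charges $f^c(e,A)\ge0$ to campaign $c$, with $f^c(e,A)=0$ for $c\notin A$. The *sequential simulation* is
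$$s_0=0,\qquad A_n=\{c:s_n^c<b^c\},\qquad s_n=s_{n-1}+f(e_n,A_{n-1}).$$
We keep two assumptions of [7], with its constant $C$ normalized to $1$.

**Assumption 3.1 (random order).** The sequence $(e_1,\dots,e_N)$ is a uniformly random ordering of $\mathcal E$.

**Assumption 3.2 (small payments).** Every payment satisfies $f^c(e,A)<1/N$.

We do not assume $(\gamma,\delta,\epsilon)$-smoothness. That condition asks that, with probability at least $1-\delta$, for all $c,c',A,m,n$,
$$\sum_{i=m}^n\big[f^{c'}(e_i,A\setminus\{c\})-f^{c'}(e_i,A)\big]\le\gamma\sum_{i=m}^nf^c(e_i,A)+\epsilon. \tag{1}$$

Given nominal budgets $\beta$ and $0<\sigma\le1/2$, the *box* is
$$B(\beta,\sigma)=\prod_c\,[(1-\sigma)\beta^c,\beta^c].$$
Logarithms are natural, so $\log\ell\ge1$.

## 4 Fluid simulation

The *speed* of campaign $c$ is $v^c(A)=\sum_{e\in\mathcal E}f^c(e,A)\in[0,1]$. In the *fluid run*, time ranges over $[0,1]$. Each campaign spends continuously at speed $v^c(A)$ and exits when its spend reaches $b^c$. Let $\bar s(b)$ be the vector of final spends. It is computed with at most $K+1$ parallel passes over the log. This is Algorithm 2 of [7] with realized payments replaced by their means.

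The first observation is that sampling noise amounts to a small change of budgets. All proofs are in the appendix.

**Lemma 4.1.** *Let $t>0$ and $\xi=2(K+1)t+1/N$. With probability at least $1-K2^{K+1}Ne^{-2Nt^2}$, there are budgets $b'$ with $\|b'-b\|_\infty\le\xi$ such that the sequential simulation has the same exits as the fluid run for $b'$, event $n$ corresponding to time $n/N$. Moreover $\|s_N-\bar s(b')\|_\infty\le\xi$.*

**Main upper bound.** It remains to bound the sensitivity of $\bar s$ at a typical budget vector.

**Theorem 4.2.** *Let $0<\eta<1/2$ and $\beta_*=\min(1,\min_c\beta^c)$. For every rule, the following holds for all but a fraction $2\eta$ of the vectors $b\in B(\beta,\sigma)$. For every $t>0$, with probability at least $1-K2^{K+1}Ne^{-2Nt^2}$,*
$$\|s_N-\bar s(b)\|_\infty\le\frac{(1344\,\ell)^K}{\eta^3\sigma\beta_*}\Big(t+\frac1N\Big).$$

**Proof sketch.** The map $\bar s$ is affine on each region where the order of exits is fixed. There can be $K!$ orders, which is too many for a union bound. We therefore move one budget at a time. Along such a line, the identity of the next campaign to exit can change many times only if many campaigns nearly exit, and each of those loses a quarter of its remaining budget. A campaign typically suffers $O(\ell)$ such losses. Each exit thus splits the line into $O(\ell)$ pieces on average.

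**Corollary 4.3.** *Let $N$ be large, $\sigma\ge N^{-1/8}$, and $\beta^c\ge N^{-1/4}$ for all $c$. Suppose $K\le\log N/(900\log\ell)$. For every rule and all but a fraction $2N^{-1/100}$ of the box, $\|s_N-\bar s(b)\|_\infty\le N^{-1/20}$ with probability at least $1-1/N$.*

This is Theorem 4.2 with $t=N^{-1/2}\log N$ and $\eta=N^{-1/100}$, since $(1344\,\ell)^K\le N^{1/100}$.

## 5 Unpredictable systems

Call a system *unpredictable on a box* if it has a campaign $O$ such that, for every $b$ in the box and every $w>0$,
$$\mathbb P\big(|s_N^O-\hat s|\le w\big)\le c_0\,(w+N^{-1/25}). \tag{2}$$
Here $c_0$ is an absolute constant. The estimate $\hat s$ is either any random variable independent of the arrival order, or the output of Algorithm 2 of [7]. It may depend on the whole log, the rule and the exact budgets.

**Main lower bound.**

**Theorem 5.1.** *For all large $N$ and all $\sigma\in[N^{-1/8},1/2]$, there is a system with $K=O(\log N/\log\ell)$ campaigns and nominal budgets in $[N^{-1/4},1]$ that is unpredictable on $B(\beta,\sigma)$.*

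**Theorem 5.2.** *Let $\sigma=2^{-50}$. For all large $N$, there is a log of second-price auctions with $K=O(\log N)$ campaigns and nominal budgets in $[N^{-1/4},1]$ that is unpredictable on $B(\beta,\sigma)$. Each auction has at most three bidders and possibly a reserve price. The bound (2) also holds for the total revenue and any estimate of it that is independent of the order.*

**Proof sketch.** One campaign's exit time fluctuates on a scale of about $N^{-3/8}$. The other campaigns pass this fluctuation through a sequence of maps that stretch it by a factor $\Lambda$ and fold it back into a bounded interval. Changing the budgets moves the folds but leaves the slopes unchanged.

Second-price auctions achieve a constant $\Lambda$. For small $\sigma$ we use a race between many campaigns in which all but three can be reused afterwards. This gives $\Lambda=\ell^{\Omega(1)}$ at an amortized cost of $O(1)$ campaigns per step.

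**Insights from Theorems 5.1 and 5.2.** Together with Corollary 4.3, Theorem 5.1 places the threshold at
$$K=\Theta\Big(\frac{\log N}{\log\log(8/\sigma)}\Big).$$
This is $\Theta(\log N)$ for constant $\sigma$, and $\Theta(\log N/\log\log N)$ for $\sigma=N^{-a}$ with fixed $0<a\le1/8$.

Every second-price auction satisfies (1) surely, with $\gamma=1$ and $\epsilon=0$. Indeed, removing a loser raises no payment, and removing the winner leaves a price no higher than before. Hence the factor $(1+\gamma)^K$ of [7] cannot be replaced by $e^{o(K)}$ at the sampling scale $t=N^{-1/2}\log N$. This remains true if (1) is required in absolute value (Remark F.1).

The proof also covers sort2aggregate [7] without its optional refinement step, provided its subsample is drawn and visited independently of the arrival order.

## 6 Discussion

Above the threshold, the difficulty is statistical as well as computational. A replay of the realized order still returns an exact answer, but the same events in another order can give a very different one. Below the threshold, a slight randomization of the budgets does the work of a smoothness assumption.

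The examples are worst cases and say nothing about typical bid logs. The race construction uses a general spending rule. For second-price auctions and $\sigma\to0$, we know only that the threshold lies between constant multiples of $\log N/\log\ell$ and $\log N$.

# Proofs

## A Proof of Lemma 4.1

By Hoeffding's inequality [8], a sum of at most $N$ samples drawn without replacement from values in $[0,1/N]$ deviates from its mean by more than $t$ with probability at most $2e^{-2Nt^2}$. So, with the stated probability,
$$\Big|\sum_{i\le n}f^c(e_i,A)-\frac nNv^c(A)\Big|\le t\quad\text{for all }n,c,A. \tag{3}$$

Let $y(0)=0$, and let $y$ have derivative $v(A_{n-1})$ on $((n-1)/N,n/N)$. The active set is constant on at most $K+1$ stretches, so $|y^c(n/N)-s_n^c|\le2(K+1)t$ for all $n$ and $c$.

If $c$ exits at event $n$, put $b'^c=y^c(n/N)$. Since $f^c(e_n,A_{n-1})>0$, we have $v^c(A_{n-1})>0$, so $y^c$ first reaches $b'^c$ at time $n/N$. Also $b^c\le s_n^c<b^c+1/N$, which gives $|b'^c-b^c|\le\xi$.

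If $c$ never exits, put $b'^c=b^c+2(K+1)t>y^c(1)$. Then $y$ is the fluid run for $b'$. ∎

## B Proof of Theorem 4.2

Treat the horizon as an extra campaign with budget $1$ and speed $1$, whose exit ends the run. A *phase* is the period between consecutive exits. At the start of a phase, each active campaign $c$ with positive speed has a time to exit $\tau_c$, equal to its remaining budget divided by its speed. The phase lasts $\tau=\min_c\tau_c$. Call $b$ *regular* if the minimizer is unique in every phase.

Given the order of the earlier exits, each $\tau_c$ is affine in $b$. It depends only on $b^c$ and on the budgets of campaigns that have exited. So the irregular vectors lie in finitely many hyperplanes. The regular vectors with a given sequence of exits form an open convex *cell*, on which $\bar s$ is affine.

For regular $b$ and $1\le l\le K$, let $n_l(b)$ be the number of indices with $\tau_c\le4\tau$ in phase $l$. Put $n_l=1$ if the run has already ended. Set $\Pi(b)=\prod_{l=1}^Kn_l(b)$.

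**Lemma B.1.** *Let $I$ be a bounded open segment of positive budget vectors, parallel to a coordinate axis, with finitely many irregular points. Let $P,\delta>0$. Consider the regular $b\in I$ with $\Pi(b)\le P$ whose cell does not contain the open $\delta$-neighbourhood of $b$ on this line. They form a set of length at most $(2\delta\,12^KP\,|I|)^{1/2}$.*

*Proof.* We build a weighted tree of open intervals, with root $I$ of weight $1$. The regular points of a node $J$ at depth $l-1$ share their first $l-1$ exits. If their run has ended, $J$ is its own only child.

Otherwise the $\tau_c$ are positive and affine on $J$, and $\tau$ is positive and concave. Identify $J$ with $(0,1)$ and split it into the intervals $W=(2^{-n-1},2^{-n})$, $n\ge1$, and their mirror images. On each $W$, a positive concave function on $J$ varies by a factor of at most $2$.

Let $n_W$ be the number of indices that exit first at some regular point of $W$. If $c$ does so at $z'\in W$, then for every $z\in W$,
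$$\tau_c(z)\le2\tau_c(z')=2\tau(z')\le4\tau(z).$$
So $n_l\ge n_W$ throughout $W$. Each of these indices exits first on a subinterval of $W$. Make these subintervals the children of $J$, and multiply their weight by $n_W$. By Cauchy–Schwarz,
$$\sum_W\sum_{J'\subset W}\Big(\frac{|J'|}{n_W}\Big)^{1/2}\le\sum_W|W|^{1/2}=(2+\sqrt2)|J|^{1/2}\le(12|J|)^{1/2}.$$

The leaves at depth $K$ therefore satisfy $\sum_J(|J|/\mathrm{weight}(J))^{1/2}\le(12^K|I|)^{1/2}$. They cover $I$ up to a countable set, and each lies in one cell. A point counted in the lemma lies in a leaf of weight at most $P$, within $\delta$ of an endpoint. Each such leaf contributes length at most $\min(|J|,2\delta)\le(2\delta|J|)^{1/2}$. Summing proves the lemma. ∎

For each of the $K$ original campaigns, let $Q_c(b)$ count the phases in which $c$ spends at least a quarter of its remaining budget without exiting. Put $Q=\sum_cQ_c$.

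**Lemma B.2.** *If $b$ is uniform on $B(\beta,\sigma)$, then $\mathbb E\,(7/6)^{Q(b)}\le(2/\sigma)^K$.*

*Proof.* Fix $c$ and the other budgets, and run the system with $b^c=\infty$. The phases divide the spend of $c$ into consecutive intervals $(p_{k-1},p_k]$ of lengths $\Delta_k$, where empty intervals are omitted. Put
$$E_k=(p_k,p_k+3\Delta_k],\qquad q_c(s)=\#\{k:s\in E_k\}.$$
The actual run agrees with this one until $c$ exits, so $Q_c(b)=q_c(b^c)$.

We first show that
$$\int_0^z(7/6)^{q_c(s)}\,ds\le2z\qquad(z>0). \tag{4}$$
Suppose $k_1<\dots<k_n$ and $E_{k_1}\cap\dots\cap E_{k_n}$ meets $(0,z)$. Then interval $k_1$ lies in $(0,z)$, and interval $k_{i+1}$ lies in $E_{k_i}$. The intersection has length at most $3\Delta_{k_n}$. Summing over $k_n$, then $k_{n-1}$, and so on, gives $\int_0^z\binom{q_c}{n}\le3^nz$. Expanding $(1+1/6)^{q_c}$ gives (4).

To combine the campaigns, define
$$\Phi^c(b)=\int_0^{b^c}(7/6)^{q_c(s)}\,ds.$$
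On each cell, $\Phi$ is piecewise affine. Its component $\Phi^c$ depends only on $b^c$ and on the budgets of campaigns that exit while $c$ is active. So the Jacobian is triangular in the order of exits, with determinant $(7/6)^{Q(b)}$ almost everywhere.

Next, $\Phi$ is injective on regular vectors. Let $b\ne b'$.

- If the two runs coincide, take $c$ with $b^c\neq b'^c$, say $b^c<b'^c$. This campaign never exits, and $q_c$ is the same function for both vectors.
- Otherwise, at the first time the runs differ, some $c$ exits in only one of them, say under $b$. Then $b^c<b'^c$. The two functions $q_c$ agree on $(0,b^c]$, because these values depend only on phases completed earlier.

In both cases $\Phi^c(b)<\Phi^c(b')$.

By (4), $\Phi$ maps the box into $\prod_c(0,2\beta^c]$. A change of variables gives $\int_{B(\beta,\sigma)}(7/6)^Q\le2^K\prod_c\beta^c$. Divide by the volume $\sigma^K\prod_c\beta^c$. ∎

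*Proof of Theorem 4.2.* Since $(7/6)^7>e$, Markov's inequality gives
$$Q\le7K\log(2/\sigma)+7\log(1/\eta)$$
outside a fraction $\eta$ of the box. Every index counted by $n_l$, apart from the horizon and the exiting one, contributes to $Q$ in phase $l$. So $\sum_ln_l\le2K+Q$. By the arithmetic–geometric mean inequality,
$$\Pi(b)\le\Big(7\ell+\frac{7\log(1/\eta)}K\Big)^K\le\frac{(7\ell)^K}{\eta}=:P.$$

Apply Lemma B.1 and Fubini's theorem in each of the $K$ coordinate directions, with
$$\delta=\frac{\eta^3\sigma\beta_*}{2K^2(84\ell)^K}.$$
Each direction removes a fraction at most $\eta/K$. For every remaining $b$, convexity shows that its cell contains the open $\|\cdot\|_1$-ball of radius $\delta$ around $b$.

On that ball $\bar s$ is affine with values in $[0,1]^K$. Hence
$$\|\bar s(b')-\bar s(b)\|_\infty\le\|b'-b\|_1/\delta .$$
Outside the ball the same inequality is trivial. Lemma 4.1 now bounds the error by $\xi(1+K/\delta)\le2K\xi/\delta$. Finally, $\xi\le2(K+1)(t+1/N)$ and $8K^3(K+1)\le16^K$. ∎

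## C From expanding maps to unpredictability

From now on $N$ is large, $\Gamma=N^{1/20}$ and $I=[1.4-1.5\sigma,\,1.6]$. Given $2^{20}\le\Lambda\le\log N$, let $S$ be the least integer with $(\Lambda/2)^S\ge N^{3/8}$. Since $\Lambda\le(\Lambda/2)^{20/19}$ and $4\le(\Lambda/2)^{2/19}$,
$$\Lambda^S\le N^{2/5},\qquad4^S\le4N^{0.04}. \tag{5}$$

**Cascades.** A *cascade* is a rule on $\lceil N/2\rceil$ events that satisfies Assumption 3.2 and has $O(\log N)$ campaigns. One campaign, the *seed*, pays nothing on these events. The others include an *output* $O$ and have nominal budgets in $[1/\Gamma,1]$. There are parameters $\theta\in[1/\Gamma,1/4]$ and $\omega\ge1/128$.

Let $b$ be any vector of non-seed budgets within sup-distance $N^{-1/3}$ of their box. Let $x\in I$, and consider the fluid run in which the seed is removed at time $\theta x$. We require that no other campaign has exited by then, and that there are numbers $x_0,\dots,x_S$ with the following properties.

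- **(C1)** $x_0=\pm x+d(b)$.
- **(C2)** At step $k<S$, the list $h$ of earlier branches determines increasing *cut points* $z_{h,j}(b)$, at least $1/(4\Lambda)$ apart. They divide the line into *branches*. If $x_k$ is inside branch $j$, then $x_{k+1}=\pm\Lambda x_k+d_{h,j}(b)$.
- **(C3)** If no step lands on a cut point, the final spend of $O$ is $\omega x_S$.

The signs and the number of cut points depend only on the indices. The functions $d$, $z_{h,j}$ and $d_{h,j}$ are $\Gamma$-Lipschitz in the sup norm.

**Proposition C.1.** *Every cascade extends to a system that is unpredictable on its box, where the seed has nominal budget $N^{-1/4}$.*

*Proof.* **The seed.** Add $n_0=\lfloor N/2\rfloor$ *seed events*, of which $\mu=\lceil4N^{3/4}/(3\theta)\rceil=o(N)$ are *marked*. The active seed pays $1/(2N)$ on a marked event. Nothing else is paid on seed events.

Fix budgets in the box. The seed exits at marked event number $r=\lceil2Nb^{\rm seed}\rceil\asymp N^{3/4}$. Let $J$ be the rank of that event among the seed events. Let $\mathcal T$ be the arrival sequence with all seed events made indistinguishable. Then $J$ is independent of $\mathcal T$, and
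$$\mathbb P(J=j)=\binom{j-1}{r-1}\binom{n_0-j}{\mu-r}\Big/\binom{n_0}{\mu}.$$
This law is log-concave, with
$$\mathbb EJ=\frac{r(n_0+1)}{\mu+1},\qquad\operatorname{Var}J=\frac{r(\mu-r+1)(n_0+1)(n_0-\mu)}{(\mu+1)^2(\mu+2)}.$$
The atoms of a log-concave law on the integers are at most $2(1+4\operatorname{Var})^{-1/2}$ [3].

Put $\tilde x=(J+U)/(\theta n_0)$, with $U$ independent and uniform on $(0,1)$. Its mean is $1.5N^{1/4}b^{\rm seed}+o(1)$ and its variance is $\Theta(N^{-3/4})$. Thus $\mathbb P(\tilde x\notin I)=O(N^{-3/4})$. It has a unimodal density $\rho$ with $\sup\rho=O(N^{3/8})$.

**Counting intervals.** Keep $b$ fixed. An interval $W\subset I$ splits into $\nu_k(W)$ subintervals according to the first $k$ branches. On each of them, $x_k$ is affine in $x$ with slope $\pm\Lambda^k$. An image of length $L$ is cut into at most $2+4\Lambda L$ pieces. Therefore
$$\nu_{k+1}\le2\nu_k+4\Lambda^{k+1}|W|,\qquad\text{so}\qquad\Lambda^{-S}\nu_S(W)\le(2/\Lambda)^S+8|W|.$$
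Integrate over the level sets $W_y=\{x\in I:\rho(x)>y\}$, which are intervals. By the choice of $S$,
$$\int_0^{\sup\rho}\nu_S(W_y)\,dy=O(\Lambda^S).$$

Write $\tilde x_k$ for the sequence started at $\tilde x$. The last bound has two consequences.

- **(a)** For all $z$ and $w>0$, $\mathbb P(\tilde x\in I,\ |\tilde x_S-z|\le w)=O(w)$. Indeed, each subinterval contributes length at most $2w\Lambda^{-S}$.
- **(b)** The probability that $\tilde x$ is in $I$ and within $\zeta$ of an endpoint of its final subinterval of $I$ is $O(\zeta\Lambda^S)$.

**The remaining noise.** Take $t=N^{-1/2}\log N$, so that $\xi\le N^{-1/2}\log^3N$. With probability at least $1-1/N$, two things hold:

- inequality (3) holds for all non-seed campaigns;
- every prefix of length $n$ contains $nn_0/N\pm Nt$ seed events.

This event depends only on $\mathcal T$. Condition on such a $\mathcal T$.

The seed exits at a time $\theta x'$ with $|x'-\tilde x|\le(3t+1/n_0)/\theta\le\Gamma\xi$. The proof of Lemma 4.1 applies to each non-seed campaign separately. So the actual run has the exits of the fluid run with input $x'$ and some budgets $b'$, where $\|b'-b\|_\infty\le\xi$. The final spend of $O$ agrees with that run up to $\xi$.

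Take $\zeta=5\Gamma\xi$, and suppose $\tilde x\in I$ is farther than $\zeta$ from the endpoints in (b). Then $x'\in I$, and each $\tilde x_k$ with $k<S$ is farther than $\Lambda^k\zeta$ from its cut points. Passing from $b$ to $b'$ moves each cut point and each offset by at most $\Gamma\xi$. By induction, the two runs choose the same branches, and
$$|x'_k-\tilde x_k|\le2\Gamma\xi\Lambda^k+\Gamma\xi\sum_{i<k}\Lambda^i\le3\Gamma\xi\Lambda^k .$$

By (5), $\Gamma\xi\Lambda^S=o(N^{-1/25})$. Combining (a), (b) and (C3) gives, uniformly in $z$,
$$\mathbb P\big(|s_N^O-z|\le w\mid\mathcal T\big)=O(w+N^{-1/25}).$$
This proves (2) for every estimate that is a function of $\mathcal T$ and of randomness independent of the order.

**The algorithms of [7].** The first iteration of Algorithm 2 uses the initial speeds. It predicts the seed's exit at time $2Nb^{\rm seed}/\mu\in\theta I$, before any other exit. So it removes the seed at a deterministic position. Everything it then computes about the other campaigns is a function of $\mathcal T$.

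In sort2aggregate, under the restriction of Section 5, the estimated exit times are independent of the order. The aggregated spend of $O$ is a function of these times and of $\mathcal T$. ∎

**Choice of units.** Appendices D and E specify speeds in convenient units, with the seed removed at time $x$. In those units:

- speeds are at most $V$, and nominal budgets lie in $[1,V]$;
- Lipschitz constants are at most $G\ge1$;
- the $S$ steps finish by time $T\ge1$, leaving a *register* campaign with remaining budget $x_S\le2$.

Append a final phase in which this register spends at speed $1/T$ and $O$ spends at speed $V$, until the register exits. Divide time by $4T$ and money by $16VT$. Speeds are now at most $1/4$. Let each of the $\lceil N/2\rceil$ events charge $v(A)/\lceil N/2\rceil$, and give $O$ nominal budget $1$.

This yields a cascade with $\theta=1/(4T)$ and $\omega=1/16$, provided that $16VTG\le\Gamma$ and that the construction tolerates an extra budget error of $N^{-1/4}$ in its own units.

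## D A queue for constant $\sigma$

Take $\sigma=1/2$ and $\Lambda=2^{20}$. There is a queue of campaigns $R_1,\dots,R_{16\Lambda S}$, with nominal budget $5$ for $R_1$ and $1$ for the others. Each $R_i$ has two *flag* campaigns of nominal budget $1$. Actual budgets lie in $[2,16/3]$ for $R_1$, and in $[1/3,4/3]$ otherwise.

The speeds are given by the first applicable case. Unmentioned speeds are zero.

1. If the seed is active, $R_1$ spends at speed $1$.
2. If some exited $R_i$ has both flags active, take the least such $i$. One of its flags spends at speed $1$: the first flag if no earlier member of the queue is active, and the second otherwise.
3. Let $k$ be the number of exited first flags. If $k<S$, the first active member of the queue (the register) spends at speed $1$, and the second active member spends at speed $\Lambda$. If $k=S$, run the final phase.

A first flag exits precisely after a register exits, so $k$ counts the completed steps. Let $x_k$ be the remaining budget of the register at the start of step $k$. Then $x_0=b^{R_1}-x\in(0,5)$.

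Suppose the register is $R_i$. All later members of the queue are untouched. The cut points are
$$z_j=(b^{R_{i+1}}+\dots+b^{R_{i+j}})/\Lambda,\qquad1\le j\le15\Lambda .$$
They are at least $1/(3\Lambda)$ apart, and $z_{15\Lambda}\ge5$. Put $z_0=0$. If $z_{j-1}<x_k<z_j$, the next register is $R_{i+j}$, and
$$x_{k+1}=\Lambda(z_j-x_k)\in(0,4/3].$$

We may take $V=\Lambda$, $T=30\Lambda S$ and $G=15\Lambda$. This is a cascade with $O(\log N)$ campaigns. Smaller boxes are contained in its box. So Proposition C.1 proves Theorem 5.1 for all $\sigma$ above any fixed positive constant.

## E A reusable race for small $\sigma$

Let $M$ be the largest integer with $M^{12M}\le1/\sigma$. By Appendix D, we may assume $M\ge2^{21}$. Put $\Lambda=M/2$ and $H=41M^2$.

Since $\sigma\ge N^{-1/8}$, we have $M^M\le N^{1/96}$. Hence $M\le\log N$ and $M\le S$. Maximality of $M$ gives $\ell\le2M^2$, so $S=O(\log N/\log\ell)$.

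**Campaigns.** The seed is $X_0$. Step $k$ introduces five campaigns:

| Campaign | $U_k$ | $W_k$ | $Y_k$ | $Z_k$ | $X_{k+1}$ |
|---|---|---|---|---|---|
| Nominal budget | $1$ | $1$ | $2M+2$ | $3/2$ | $15/8$ |

Each block of $M$ consecutive steps also has its own pool of $6M$ *racers*, of nominal budget $H$. Each racer has a *twin* of nominal budget $1$, and is called *usable* while its twin is active. In total there are $5S+2+12M\lceil S/M\rceil=O(S)$ campaigns.

Each step makes three racers unusable, so at least $3M+3$ are usable at the start of every step. Number the usable racers of the current pool $i=1,2,\dots$, in a fixed order. Put $\lambda=H^{-(k\bmod M)}$.

**Rule.** A step has nine phases, each ended by one exit. Let $p$ be the number of the racer that exits in phase 3, and put $m=i-p$. In phases other than 3, the campaign that ends the phase spends at speed $1$. The remaining speeds are as follows, with unmentioned speeds zero.

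| Phase | Ended by | Speed of usable racer $i$ | Other speeds |
|---|---|---|---|
| 1 | $X_k$ | $2iM\lambda$ | $Y_k$: $M$ |
| 2 | $U_k$ | $(36M^2-i^2)\lambda$ | |
| 3 | a racer | $\lambda$ | |
| 4 | $W_k$ | $(m^2-\tfrac32\lvert m\rvert-1)\lambda$ if $\lvert m\rvert\ge2$ | $Y_k$: $2M+\tfrac54-p$ |
| 5 | $Y_k$ | $2m\lambda$ if $m\ge2$ | $Z_k$: $1$; $X_{k+1}$: $\tfrac12$ |
| 6 | $Z_k$ | $2\lvert m\rvert\lambda$ if $m\le-2$ | |
| 7, 8, 9 | twins of $p-1$, $p+1$, $p$ | | |

These speeds are a function of the active set. The number of exits identifies the step and the phase. In phases 4–9, racer $p$ is the only usable racer that has exited. Phases 7 and 8 select the twins of its usable predecessor and successor. On active sets that do not fit this description, all speeds are zero.

**Nominal budgets.** Let $x_k$ be the duration of phase 1. Suppose that $x_k\in[1,2]$ and that each usable racer starts the step with $\lambda H$. After phase 2, racer $i$ has
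$$\lambda\big(5M^2-M^2x_k^2+(i-Mx_k)^2\big)\ge\lambda M^2. \tag{6}$$
So $p$ is the integer nearest to $Mx_k$, and $M\le p\le2M$.

Put $u=Mx_k-p$. After phase 3, racer $i$ has $\lambda(m^2-2mu)$. After phase 4, $Y_k$ has $3/4-u$, and racer $i$ has
$$\lambda\big(1+2m(\tfrac34-u)\big)\ \text{ if }m\ge2,\qquad\lambda\big(1+2|m|(\tfrac34+u)\big)\ \text{ if }m\le-2 .$$

Phases 5 and 6 last $3/4-u$ and $3/4+u$. They leave every racer with $|m|\ge2$ holding exactly $\lambda=(\lambda/H)H$, as the next step of the block requires. They also leave $X_{k+1}$ with
$$x_{k+1}=\tfrac32+\tfrac u2=\Lambda x_k+\tfrac{3-p}2 .$$

**Perturbed budgets.** Each budget differs from its nominal value by at most $\sigma H+N^{-1/4}\le M^{-5M}$. Let $\Delta$ be the largest difference. Fix the successive values of $p$, and compare each quantity with the formulas above, evaluated at the actual $x_k$. The errors are linear in $b-\beta$ and do not depend on $x$.

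Measure the racers' errors in units of $\lambda$, and let $E$ be their maximum at the start of a step.

- After phases 2, 3 and 4, they are at most $E+36M^2\Delta$, $2E+72M^2\Delta$ and $2E+97M^2\Delta$. The last bound uses $|m|\le5M$.
- The durations of phases 5 and 6 have errors at most $2M\Delta$ and $3M\Delta$. The error in $x_{k+1}$ is at most $2M\Delta$.
- At the end of the step, the racers' errors are therefore at most $2E+127M^2\Delta$.

The next step of the block thus has $E'\le H(2E+127M^2\Delta)$. Each block starts with $E\le\Delta$, so $E\le M^{3j+3}\Delta$ after $j$ of its steps. Since $j<M$, every error above is at most $M^{4M}\Delta<1/100$.

Let $\varepsilon_i$ be the error in (6). In units of $\lambda$, racer $i+1$ then holds $2i+1-2Mx_k+\varepsilon_{i+1}-\varepsilon_i$ more than racer $i$. This difference increases with $i$. Hence racer $p$ exits first exactly when $z_{p-1}<x_k<z_p$, where
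$$z_i=\frac{2i+1+\varepsilon_{i+1}-\varepsilon_i}{2M}.$$
These cut points are at least $0.98/M\ge1/(4\Lambda)$ apart. Also $|u|\le0.51$, so $M\le p\le2M$ and $x_{k+1}\in[1,2]$.

No unplanned exit occurs. Racers with $|m|\ge2$ keep at least $0.99\lambda$. Racers $p\pm1$ have a positive remainder after phase 3 and never spend again. Campaigns $Y_k$ and $Z_k$ begin their own phases with at least $0.23$.

This verifies (C1) and (C2), with $x_0=x$ and $G=M^{4M}\le N^{1/24}$. We may take $V=H$ and $T=HS$, which are polylogarithmic in $N$. So $16VTG\le\Gamma$, and Proposition C.1 completes the proof of Theorem 5.1. ∎

## F Proof of Theorem 5.2

Take $\Lambda=2^{20}$, $\sigma=2^{-50}$ and $D=32\Lambda^2$. We describe the auctions by weighted keywords. The winner of a keyword of weight $a$ spends at speed $a$ times the price.

- In $a\cdot(P>P'>P'')$, the bids are $3,2,1$.
- In $a\cdot(P>P')$, the bids are $2,1$.
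- In $a\cdot(P)$, the single bid is $2$ and the reserve price is $1$.

The first two kinds have no reserve, so their lowest bidder never pays.

**Construction.** The seed is removed at time $x/4$. Campaign $X_0$ has nominal budget $3$ and keywords $1\cdot(X_0)$ and $4\cdot(X_0>\text{seed})$.

For $0\le k<S$, introduce campaigns $Y_k$, $X_{k+1}$ and clocks $Z_{k,j}$, $1\le j<2\Lambda$. Their nominal budgets are, respectively,
$$3D\,4^k,\qquad(3D+5-4\Lambda)4^k,\qquad16\Lambda\,4^k\Big(1+\frac j{2\Lambda}\Big).$$
The keywords of step $k$ are
$$D\cdot(Y_k),\qquad1\cdot(X_{k+1}),\qquad D\cdot(X_{k+1}>Y_k),\qquad4\Lambda\cdot(Y_k>X_k),$$
$$8\Lambda\cdot(Z_{k,j}>Y_k>X_k)\ \ (j\text{ even}),\qquad8\Lambda\cdot(Z_{k,j}>X_{k+1}>X_k)\ \ (j\text{ odd}).$$
Let $\Omega=\Theta(S)$ be the total weight so far, and add the keyword $\Omega\cdot(O>X_S)$.

**Exit times.** Allow relative errors of up to $2\sigma$ in the budgets. Write $\tau(P)$ for the exit time of $P$, and put $x_k=4^{-k}\tau(X_k)$ and $z_j=4^{-k}\tau(Z_{k,j})$. First, $x_0=b^{X_0}-x\in[1,2]$.

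Suppose $x_k\in[1,2]$, and consider a schedule in which $X_k$ and the clocks of step $k$ exit before $Y_k$, and $Y_k$ exits before $X_{k+1}$. Each clock then has constant speed $16\Lambda$, so $|z_j-1-j/(2\Lambda)|\le4\sigma$. The other two budget equations are
$$b^{Y_k}=D\,\tau(Y_k)+4^k\Big(4\Lambda x_k+8\Lambda\sum_{j\text{ even}}(x_k-z_j)_+\Big),$$
$$b^{X_{k+1}}=\tau(X_{k+1})+D\,\tau(Y_k)+4^k\,8\Lambda\sum_{j\text{ odd}}(x_k-z_j)_+ .$$
The bracket in the first equation is at most $8\Lambda^2=D/4$, so $\tau(Y_k)\in4^k[2.7,3.1]$. Subtracting the equations gives
$$x_{k+1}=\frac{b^{X_{k+1}}-b^{Y_k}}{4^{k+1}}+\Lambda x_k+2\Lambda\sum_j(-1)^j(x_k-z_j)_+ .$$

At nominal budgets this is a zigzag from $[1,2]$ onto $[5/4,7/4]$, with slopes $\pm\Lambda$. The budget errors change its value by at most $112\Lambda^2\sigma<1/4$, and leave its slopes unchanged. Hence $x_{k+1}\in[1,2]$, and the schedule has the assumed order.

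In this schedule, each of these campaigns has positive speed until its exit and meets its budget at that moment. So the schedule is the fluid run. The seed exits first, since all other exits occur after time $0.99$. The cut points $z_j$ are at least $1/(4\Lambda)$ apart, and the Lipschitz constants are at most $\Lambda$. The output spends $\Omega4^Sx_S$.

**Realization.** Divide time by $4^{S+1}$ and money by $32\Omega4^{S+1}=O(N^{0.04}\log N)$. Give $O$ nominal budget $1$. Then $\theta=4^{-S-2}$ and $\omega=1/128$, and the bounds involving $\Gamma$ hold. An extra budget error of $N^{-1/3}$ stays within the relative tolerance $2\sigma$.

The weights now sum to $1/16$. Divide the $\lceil N/2\rceil$ events among the keywords so that a keyword of weight $a$ receives $n_a\ge4aN$ events. Multiply its bids and reserve by $a/n_a$. This gives the stated speeds, with every bid at most $3/(4N)$.

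A seed event is an auction in which only the seed bids, at $3/(4N)$. Its reserve is $1/(2N)$ if the event is marked, and $0$ otherwise. Proposition C.1 now gives (2).

On the good event in that proof, every campaign except $O$ exhausts its budget. The revenue is then $s_N^O+\sum_{c\ne O}b^c+O(K/N)$, which proves the last assertion. ∎

**Remark F.1 (two-sided smoothness).** Divide the bids on the output keyword by $\Omega$. Then multiply by $N^{-1/4}$ all non-seed budgets, and all bids and reserves outside the seed events. The sequence of active sets is unchanged. Put $\kappa=N^{-1/4}/(32\Omega)$.

While active, the seed and each $X_k$ and $Y_k$ have speed at least $\kappa$. Removing one of them changes any other speed by $O(\kappa)$. A clock or $O$ is the top bidder on its only keyword, so removing it lowers no other campaign's payment and raises none by more than its own.

Hence $|v^{c'}(A\setminus\{c\})-v^{c'}(A)|\le\gamma v^c(A)$ for all $c,c',A$, with an absolute constant $\gamma$. By (3), inequality (1) then holds in absolute value, with $\delta=1/N$ and $\epsilon=O(N^{-1/2}\log N)$. With constant probability, the error is still $\Omega(N^{-1/4}/\log N)$, which is $e^{\Omega(K)}\epsilon$.
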